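\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\Km}{K^{\mathrm{mem}}}
\newcommand{\hKm}{\hat K^{\mathrm{mem}}}
\newcommand{\nxt}{\bigcirc}
\newcommand{\until}{\mathbin{\mathsf U}}
\newcommand{\release}{\mathbin{\mathsf R}}
\newcommand{\cO}{\mathcal O}
\newcommand{\cW}{\mathcal W}
\newcommand{\Post}{\mathit{Post}}
\newcommand{\Next}{\mathit{Next}}
\newcommand{\Sit}{\mathit{Sit}}
\newcommand{\obs}{\mathit{obs}}
\newcommand{\pub}{\mathit{pub}}
\newcommand{\mem}{\mathit{mem}}
\newcommand{\nm}[1]{\mathsf{#1}}

\begin{document}

\title{Synthesis of an Agent that Must Forget}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A knowledge-based specification says what an agent must know. One may also
want to say what the agent must no longer know, so that an intruder who seizes
it cannot recover a secret from its state. The agent's memory then has to be
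synthesized together with its behavior. We study this problem for a single
agent with deterministic memory updates in a finite environment. The intruder
knows the time, has recorded a fixed public part of each observation, and
reads the agent's memory once. Specifications are formulae of the logic of
knowledge and branching time, extended by an operator for the knowledge of
this intruder. We show that every specification realizable with unbounded
memory is realizable by a finite automaton. Forgetting can nevertheless take
a great deal of memory. For safety specifications, and for guarantee
(co-safety) specifications, realizability is Ackermann-complete and the memory
needed has no primitive recursive bound. For the full logic, realizability is
$\Sigma^0_1$-complete and the memory needed has no computable bound. The lower
bounds hold for fixed formulae, an agent with complete information, and an
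intruder who sees only the time and the memory.
\end{abstract}

\section{Introduction}

The synthesis problem asks for a program that meets a given specification
however its environment behaves. For temporal specifications and finite
environments, the classical theory supplies two facts \cite{BL69,PR89}. The
existence of such a program is decidable, and if there is one, then there is
a finite-state one.

Van der Meyden and Vardi \cite{MV} extended both facts to specifications that
refer to the knowledge of a single agent with synchronous perfect recall.
Their problem is 2EXPTIME-complete. Later work has given simpler algorithms for
fragments \cite{BDF14}, treated several agents under restrictions on their
information \cite{MW05,MM18}, and replaced perfect recall by the clock and
observational semantics \cite{HM13,HM14}. In all this work, what an agent
remembers for the purpose of evaluating its knowledge is fixed before
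synthesis begins.

In \cite[Section~5.1]{MV}, van der Meyden and Vardi point out that a
synthesized automaton need not contain in its states the knowledge that the
specification ascribes to the agent. They introduce an operator $K^A$ for the
knowledge contained in the states of an automaton $A$, and show how to make
sure that $A$ retains whatever is required. This suggests the opposite
question. \emph{Suppose the specification requires that certain information
not be retained. Can an implementation still be synthesized, and how much
memory does it need in order to forget?}

Requirements of this kind are familiar in security, as history independence
\cite{NT01}, information erasure \cite{CM05} and pan-privacy \cite{DNPRY10}.
They differ from the requirements treated in opacity control \cite{DDM10} and
in synthesis with privacy \cite{KLS24}, where the observer watches the
system's behavior. Two automata with the same behavior may reveal quite
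different things when opened.

We model an intruder who records a public part of each of the agent's
observations, and at some moment reads the agent's memory. The public part may
be trivial, but the setting is synchronous, so the intruder always knows the
time. We add to the logic of \cite{MV} an operator $\Km$ for this intruder's
knowledge. When all observations are public, $\Km$ is the knowledge operator
of \cite{MV}. When nothing is public, it is $K^A$ supplemented by a clock. A
typical specification is
\[
  \Box(\nm{ok}\wedge\neg\Km\nm{secret}),
\]
which asks the agent to maintain an invariant without ever holding proof of
the secret. The agent's memory is a deterministic function of its
observations, and is otherwise ours to design.

Our main result is that finite memory always suffices, for arbitrary nestings
of knowledge, ignorance and temporal operators (Theorem~\ref{thm:finite}). So
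the second classical fact survives. The first survives only in part.
Realizability is Ackermann-complete for safety specifications and for guarantee
specifications (Theorems~\ref{thm:ack} and~\ref{thm:lower}). Hardness holds
already for the formula displayed above, and conjoining one eventuality to
this formula makes the problem undecidable. Accordingly, the number of memory
states needed has no primitive recursive bound in the first two cases, and no
computable bound in the last (Corollary~\ref{cor:width}).

The reason is that an agent hides a history by sending it to the same memory
state as an innocent one, and the action then required may spoil the innocent
history for later use. The agent must therefore keep a stock of innocent
histories in separate states, even when they are alike in every respect that
matters to the specification. To account for this we replace the knowledge
sets of \cite{MV} by \emph{multisets} of such sets. We annotate these with the
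ordinal signatures of parity games \cite{EJ91,Wal02}, and show that the
annotated multisets are well-quasi-ordered by a relation that permits states
to be merged. The complexity bounds use standard methods for well-structured
transition systems \cite{ACJT00,FS01} and known lower bounds for lossy counter
machines \cite{Mayr03,Schn10}.

We know of no earlier treatment of this synthesis problem. The closest
question is the one that ends \cite{MV}, on finite-state realizability for
$K^A$ without a clock. That is a different problem, which we do not address.
We do show that our main result fails for $K^A$.

Section~\ref{sec:defs} sets up the model and the logic.
Section~\ref{sec:char} characterizes realizability by annotated multisets.
Section~\ref{sec:alg} derives the finite-memory theorem and the algorithms,
and Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:disc}
discusses the roles of ignorance and of the clock, and gives an application to
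knowledge-based programs. Section~\ref{sec:concl} lists some open problems.

\section{Definitions}\label{sec:defs}

We use the single-agent case of the framework of \cite{MV}, with one new
component. An \emph{environment}, over a finite nonempty set of actions, is a
tuple $E=\langle S,I,\Post,O,h,\pi\rangle$, where:
\begin{enumerate}
\item $S$ is a finite set of states, and $I\subseteq S$ is a nonempty set of
initial states.
\item $\Post(s,a)\subseteq S$ is the nonempty set of states that may result
from action $a$ in state $s$. We extend $\Post$ to sets of states and sets of
actions by taking unions. (In \cite{MV} this function is presented,
equivalently, by a protocol and a transition function for the environment.)
\item $O:S\to\cO$ gives the agent's observation, where $\cO$ is finite.
\item $h:\cO\to\Gamma$ gives the \emph{public part} of an observation, where
$\Gamma$ is finite.
\item $\pi$ assigns to each state the atomic propositions true there.
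\end{enumerate}
The agent has \emph{complete information} if $O$ is the identity. We speak of
the \emph{clock case} if $h$ is constant.

An \emph{automaton} is a tuple $A=\langle Q,q_0,\mu,\alpha\rangle$. Here $Q$
is a set of memory states, \emph{possibly infinite}, $q_0\in Q$ is the initial
state, $\mu:Q\times\cO\to Q$ is the update function, and $\alpha(q)$ is a
nonempty set of actions. We call $A$ \emph{deterministic} if every $\alpha(q)$
is a singleton. The update function is deterministic in either case.

For an infinite sequence $r$ of states of $E$, let
$\obs(r,m)=O(r(0))\cdots O(r(m))$. Let $\pub(r,m)\in\Gamma^{m+1}$ be the image
of this word under $h$, and let $\mem(r,m)$ be the state that $A$ reaches from
$q_0$ on reading $\obs(r,m)$. The sequence $r$ is a \emph{run} of $A$ if
$r(0)\in I$ and $r(m+1)\in\Post(r(m),\alpha(\mem(r,m)))$ for all $m$. A
\emph{point} is a pair $(r,m)$ with $r$ a run.

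Formulae are built from atomic propositions using $\neg$, $\wedge$, $\nxt$,
$\until$, $\exists$, $K$ and $\Km$. They are evaluated at points. The boolean
and linear time operators have their usual meaning, and at $(r,m)$:
\begin{enumerate}
\item $\exists\varphi$ holds if $\varphi$ holds at $(r',m)$ for some run $r'$
that agrees with $r$ up to time $m$;
\item $K\varphi$ holds if $\varphi$ holds at all points $(r',m)$ with
$\obs(r',m)=\obs(r,m)$;
\item $\Km\varphi$ holds if $\varphi$ holds at all points $(r',m)$ with
$\pub(r',m)=\pub(r,m)$ and $\mem(r',m)=\mem(r,m)$.
\end{enumerate}
The last clause ranges over the runs of $A$, so the intruder is taken to know
$A$ and $E$. The automaton \emph{realizes} $\psi$ in $E$ if $\psi$ holds at
$(r,0)$ for all its runs $r$. The \emph{realizability problem} is to decide,
given $E$ and $\psi$, whether some automaton does so.

Every formula has a negation normal form, in which negation applies only to
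propositions. This uses the constants $\mathbf{true}$ and $\mathbf{false}$,
which we count as literals, and the duals $\vee$, $\release$ (release),
$\forall$, $\hat K$ and $\hKm$. We write $\Diamond\varphi$ for
$\mathbf{true}\until\varphi$ and $\Box\varphi$ for
$\mathbf{false}\release\varphi$. A formula is a \emph{safety} specification if
its normal form has no $\until$, and a \emph{guarantee} specification if its
normal form has no $\release$. Both classes allow all the path quantifiers and
epistemic operators, nested arbitrarily.

\begin{example}\label{ex:alarm}
Take the clock case with complete information, and two actions, $\nm{wait}$
and $\nm{stop}$. The initial states are $c_1,\dots,c_k$ and $d_0$. Under
$\nm{wait}$, each $c_i$ leads to $\nm{spare}$, each $d_j$ with $j<k$ leads to
$d_{j+1}$ or $\nm{alarm}$, the state $d_k$ leads to $\nm{end}$, and
$\nm{spare}$ and $\nm{end}$ are unchanged. Under $\nm{stop}$, both
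$\nm{spare}$ and $\nm{alarm}$ lead to $\nm{end}$. Every other combination
leads to an error state, the only state where $\nm{ok}$ fails. The proposition
$\nm{secret}$ holds only at $\nm{alarm}$.

Suppose that $A$ realizes $\Box(\nm{ok}\wedge\neg\Km\nm{secret})$. An alarm
can occur at each time $m=1,\dots,k$. The memory state it produces must
prescribe only $\nm{stop}$, and must also be produced at time $m$ by a history
that does not end in $\nm{alarm}$. That history has to be of the form
$c_i\,\nm{spare}^m$. Once it is stopped it cannot cover a later alarm. Nor can
a history starting from any $c_j$ that produced the same memory state as $c_i$
at time $0$. So $c_1,\dots,c_k$ must produce $k$ different memory states.
Conversely, the specification is realized by storing $i$, and entering at time
$i$ the same stopping state that an alarm would produce.

Thus the agent must remember which $c_i$ it saw, although the $c_i$ satisfy
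the same propositions and have the same successors.\qed
\end{example}

\section{A Characterization of Realizability}\label{sec:char}

Fix an environment $E$ and a specification $\psi$ in negation normal form. We
first express the statement that $A$ realizes $\psi$ as a game, and then as a
set of local conditions.

\subsection{The Evaluation Game}

A \emph{situation} is a pair $u=(b,s)$ with $s\in b\subseteq S$. It inherits
its observation $O(u)$ and its propositions from $s$. Let $\Sit$ be the set of
situations. The situation at a point $(r,m)$ is $(b,r(m))$, where $b$ is the
set of states $r'(m)$ of runs $r'$ with $\obs(r',m)=\obs(r,m)$. The situations
at time $0$, and the successors of a situation under a set $B$ of actions, are
\begin{align*}
\Sit_0&=\{(I\cap O^{-1}(O(s)),\,s): s\in I\},\\
\Next((b,s),B)&=\{(\Post(b,B)\cap O^{-1}(O(t)),\,t): t\in\Post(s,B)\}.
\end{align*}
We extend $\Next$ to sets of situations by taking unions.

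Given $A$, the \emph{vertex} of a point is the triple $(w,q,u)$ consisting of
its public history, memory state and situation. The graph $G_A$ has these
vertices and three relations:
\begin{enumerate}
\item $(w,q,u)\to(w\,h(O(u')),\,\mu(q,O(u')),\,u')$ for each
$u'\in\Next(u,\alpha(q))$;
\item $\approx$ relates vertices with the same $w$ and $q$;
\item $\sim$ relates vertices with the same $w$, the same $q$, and the same
set $b$ in their situations.
\end{enumerate}
Runs correspond to the infinite $\to$-paths from the \emph{initial} vertices,
those with $|w|=1$. The points over which $K$ ranges at $(r,m)$ occupy exactly
the $\sim$-class of its vertex, by the definition of $b$. Those over which
$\Km$ ranges occupy exactly the $\approx$-class. Moreover, a history reaching
a vertex can be continued along any path from that vertex. By induction on
formulae, truth at a point therefore depends only on the path from its vertex
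onwards. The quantifier $\exists$ ranges over the paths from the same vertex,
and $K$ and $\Km$ range over the paths from $\sim$-related and
$\approx$-related vertices.

A \emph{checker} is an alternating automaton for such graphs. It has a finite
set $Z$ of states and an initial state $z_0$. Each state has a natural number
as its \emph{priority}, and one \emph{instruction}. An instruction is a
literal, or $\bigvee Y$ or $\bigwedge Y$ with $Y\subseteq Z$, or
$\langle\rho\rangle z'$ or $[\rho]z'$ with $z'\in Z$ and
$\rho\in\{\to,\sim,\approx\}$.

Eve and Adam play a game on the pairs $(v,z)$, where $v$ is a vertex and
$z\in Z$. For $\bigvee Y$ and $\bigwedge Y$, the moves lead to the pairs
$(v,z')$ with $z'\in Y$. For $\langle\rho\rangle z'$ and $[\rho]z'$, they lead
to the pairs $(v',z')$ with $v\mathrel\rho v'$. Literals allow no moves. Eve
owns the positions with $\bigvee$, $\langle\rho\rangle$ or a false literal,
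and Adam owns the rest. A player who cannot move loses. Eve wins an infinite
play if the least priority occurring infinitely often is even.

The following lemma is a variant of the usual translation of CTL$^*$ to
alternating automata \cite{KVW00}.

\begin{lemma}\label{lem:checker}
From $\psi$ one can compute, in elementary time, a checker such that an
automaton $A$ realizes $\psi$ iff Eve wins from $(v,z_0)$ for every initial
vertex $v$ of $G_A$. Every cycle of the checker contains an instruction
$\langle\to\rangle$ or $[\to]$. If $\psi$ is a safety specification, all
priorities can be taken to be $0$. If $\psi$ is a guarantee specification,
they can all be taken to be $1$.
\end{lemma}

\begin{proof}
Call a formula a \emph{state formula} if it is a literal, or begins with a
path quantifier or an epistemic operator. By induction on the nesting of these
operators, we construct for a state formula $\xi$ a state $z_\xi$ such that
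Eve wins from $(v,z_\xi)$ iff $\xi$ holds at $v$. We then put
$z_0=z_{\forall\psi}$. Literals are immediate. For $K\theta$, $\hat K\theta$,
$\Km\theta$ and $\hKm\theta$ we use the instructions
$[\sim]z_{\forall\theta}$, $\langle\sim\rangle z_{\exists\theta}$,
$[\approx]z_{\forall\theta}$ and $\langle\approx\rangle z_{\exists\theta}$.
These states lie on no cycle, so their priorities are immaterial.

It remains to treat $\exists\theta$ and $\forall\theta$. View $\theta$ as a
negation-free LTL formula over the set $\Xi$ of its maximal state subformulae.
Let $D$ be a deterministic parity automaton for it over the alphabet $2^\Xi$
\cite{VW94,Pit07}. In a state $e$ of $D$, Eve chooses a letter
$X\subseteq\Xi$. Adam either challenges some $\xi\in X$, by moving to $z_\xi$,
or lets $D$ read $X$. In the second case the play also takes a $\to$-step,
chosen by Eve for $\exists\theta$ and by Adam for $\forall\theta$. The states
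used in this round have the priority of $e$.

If the formula holds, Eve wins by always choosing the set of true members of
$\Xi$, and by following a witnessing path in the existential case. Conversely,
a winning strategy of Eve chooses only sets of true formulae, since Adam could
challenge them. In an unchallenged play these sets form a model of $\theta$.
As $\theta$ is negation-free, the path followed satisfies $\theta$.

If $\theta$ has no $\until$, then $D$ can be taken to have a partial
transition function and to accept whenever it has an infinite run \cite{KV01}.
We allow Eve only letters that $D$ can read, and use priority $0$. Dually, if
$\theta$ has no $\release$, then $D$ can be taken to accept exactly when it
reaches a designated sink. We give the sink the instruction
$\bigwedge\emptyset$, and use priority $1$. A play that reaches the sink has
followed a finite path all of whose extensions satisfy $\theta$.\qed
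\end{proof}

Fix this checker, and let $d$ be least such that all priorities are at most
$2d$. A \emph{signature} is a tuple of ordinals indexed by $1,3,\dots,2d-1$.
Signatures are well-ordered lexicographically. Write
$\mathbf s\rhd_k\mathbf t$ if, after deleting the entries with index above
$k$, we have $\mathbf s\geq\mathbf t$, with strict inequality when $k$ is odd.
Note that
\begin{equation}\label{eq:mono}
\mathbf s\rhd_k\mathbf t\ \text{ and }\ \mathbf t\geq\mathbf t'
\quad\text{imply}\quad \mathbf s\rhd_k\mathbf t'.
\end{equation}
Let $\sigma$ be a partial map from positions to signatures, and let $g$ be a
position of priority $k$ in its domain. We say that $\sigma$ is
\emph{progressive} at $g$ if some move from $g$ (when Eve owns $g$), or every
move from $g$ (when Adam does), leads to a position $g'$ in the domain with
$\sigma(g)\rhd_k\sigma(g')$. A \emph{progress measure} is a partial map that
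is progressive throughout its domain.

\begin{proposition}[\cite{EJ91,Wal02}]\label{prop:sig}
In a finite or infinite parity game, Eve wins from every position in the
domain of a progress measure. There is a progress measure whose domain
consists of all the positions from which she wins.
\end{proposition}

\subsection{Layers}

A \emph{label} is a triple $(R,B,\sigma)$, where $R$ is a nonempty set of
situations, $B$ is a nonempty set of actions, and $\sigma$ is a partial map
from $R\times Z$ to signatures. A \emph{layer} is a finite, possibly empty,
set of \emph{cells}, each cell $x$ carrying a label $(R_x,B_x,\sigma_x)$.
Intuitively, a layer lists the memory states compatible with one public
history, and $R_x$ is what the intruder considers possible on finding the
memory in state $x$. Different cells may have the same label.
Example~\ref{ex:alarm} indicates why we must allow this.

A \emph{family} is a tuple $(L_\gamma)_{\gamma\in\Gamma}$ of layers, whose
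members are regarded as disjoint. It is \emph{initial} if one can choose a
cell $\nu(o)\in L_{h(o)}$ for each $o\in O(\Sit_0)$ so that the following
holds.
\begin{description}
\item[($\nm{Init}$)] For every cell $y$ of the family,
$R_y=\{u\in\Sit_0:\nu(O(u))=y\}$, and $\sigma_y(u,z_0)$ is defined for all
$u\in R_y$.
\end{description}
A \emph{link} from a layer $L$ to a family $(L_\gamma)$ assigns a cell
$\nu(x,o)\in L_{h(o)}$ to each $x\in L$ and $o\in O(\Next(R_x,B_x))$, subject
to three conditions.
\begin{description}
\item[($\nm{Succ}$)] If $x\in L$ and $u\in\Next(R_x,B_x)$, then
$u\in R_{\nu(x,O(u))}$.
\item[($\nm{Pred}$)] For every cell $y$ of the family and every $u\in R_y$,
there is $x\in L$ with $u\in\Next(R_x,B_x)$ and $\nu(x,O(u))=y$.
\item[($\nm{Prog}$)] The map $(y,u,z)\mapsto\sigma_y(u,z)$, on the cells $y$
of $L$ and of the family, is progressive at each $(x,u,z)$ in its domain with
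$x\in L$.
\end{description}
In $\nm{Prog}$, moves are defined as in the evaluation game, with pairs
$(x,u)$ in place of vertices. The $\to$-neighbors of $(x,u)$ are the pairs
$(\nu(x,O(u')),u')$ with $u'\in\Next(u,B_x)$. Its $\approx$-neighbors are the
pairs $(x,u')$ with $u'\in R_x$. Its $\sim$-neighbors are those
$\approx$-neighbors in which $u'$ has the same set $b$ as $u$. The conditions
$\nm{Init}$, $\nm{Succ}$ and $\nm{Pred}$ are adapted from the definition of
acceptable trees in \cite{MV}.

A \emph{layer graph} consists of a set of nodes, a layer $L_n$ for each node
$n$, a start node $n_\gamma$ for each $\gamma\in\Gamma$, and a successor
$n\cdot\gamma$ for each $n$ and $\gamma$. It is \emph{acceptable} if the
family $(L_{n_\gamma})_\gamma$ is initial and each $L_n$ has a link to
$(L_{n\cdot\gamma})_\gamma$. A \emph{layer tree} is a layer graph with node
set $\Gamma^+$, start nodes $n_\gamma=\gamma$, and $w\cdot\gamma=w\gamma$. By
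$\nm{Init}$ and $\nm{Pred}$, every cell of an acceptable tree is a value of
the relevant map $\nu$. Hence in such a tree
\begin{equation}\label{eq:size}
|L_w|\leq|\cO|^{|w|}.
\end{equation}

\begin{theorem}\label{thm:char}
If $\psi$ is realizable in $E$, then there is an acceptable layer tree. If
there is an acceptable layer graph, then $\psi$ is realized by an automaton
whose states are $q_0$ and the pairs $(n,x)$ with $x\in L_n$.
\end{theorem}

\begin{proof}
Suppose that $A$ realizes $\psi$. Let $\sigma$ be a progress measure defined
on all of Eve's winning positions in the game on $G_A$. The cells of $L_w$ are
the memory states $q$ for which some $(w,q,u)$ is a vertex. There are at most
$|\cO|^{|w|}$ of them. Label such a cell by the set of these $u$, the set
$\alpha(q)$, and the map $(u,z)\mapsto\sigma((w,q,u),z)$. Take
$\nu(o)=\mu(q_0,o)$ and $\nu(q,o)=\mu(q,o)$. Then $\nm{Init}$ follows from
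Lemma~\ref{lem:checker}. The conditions $\nm{Succ}$ and $\nm{Pred}$ hold
because the vertices are exactly the triples reachable from initial vertices,
and $\nm{Prog}$ holds because $\sigma$ is a progress measure.

Now take an acceptable layer graph, with initial map $\nu$ and links $\nu_n$.
Define $A$ by
\begin{gather*}
\mu(q_0,o)=(n_{h(o)},\nu(o)),\qquad
\mu((n,x),o)=(n\cdot h(o),\nu_n(x,o)),\\
\alpha((n,x))=B_x,
\end{gather*}
choosing the remaining values arbitrarily. Each $w\in\Gamma^+$ leads to a node
$n$ of the graph. We claim that the vertices of $G_A$ with public history $w$
are exactly the triples $(w,(n,x),u)$ with $x\in L_n$ and $u\in R_x$. For
$|w|=1$ this is $\nm{Init}$. In the inductive step, $\nm{Succ}$ shows that
every vertex has this form, and $\nm{Pred}$ shows that every such triple is a
vertex.

By the claim, the moves from $((w,(n,x),u),z)$ are those used in $\nm{Prog}$
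for $(x,u,z)$. So assigning $\sigma_x(u,z)$ to this position gives a progress
measure. By $\nm{Init}$, its domain contains $(v,z_0)$ for every initial
vertex $v$. Proposition~\ref{prop:sig} and Lemma~\ref{lem:checker} show that
$A$ realizes $\psi$.\qed
\end{proof}

\section{Algorithms for Realizability}\label{sec:alg}

Section~\ref{sec:wqo} recalls the facts we need about well-quasi-orders.
Section~\ref{sec:finite} uses them to fold an acceptable tree into a finite
graph. Section~\ref{sec:safety} bounds the size of a realization for safety
and guarantee specifications.

\subsection{Well-Quasi-Orders}\label{sec:wqo}

A sequence $x_1,x_2,\dots$ in a quasi-order is \emph{bad} if there are no
$i<j$ with $x_i\leq x_j$. A \emph{well-quasi-order} (wqo) is a quasi-order
with no infinite bad sequence.

\begin{proposition}[\cite{Hig52}]\label{prop:wqo}
Well-orders, finite products of wqos, and finite intersections of wqos on the
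same set are wqos. The finite multisets over a wqo form a wqo, where $X\leq Y$
if there is an injection $g:X\to Y$ with $x\leq g(x)$ for all $x\in X$.
\end{proposition}

Let $F_\omega$ be the Ackermann function. Call a function \emph{Ackermannian}
if it is bounded by $F_\omega\circ g$ for some primitive recursive $g$. The
result of applying a primitive recursive function to an Ackermannian one is
again Ackermannian. The class ACK consists of the problems decidable in
Ackermannian time, and hardness for it refers to primitive recursive many-one
reductions. No ACK-hard problem is primitive recursive. See \cite{Schm16} for
these facts.

\begin{proposition}[\cite{FFSS11,Schm16}]\label{prop:length}
There is a primitive recursive function $g$ with the following property. If
$x_1,x_2,\dots$ is a bad sequence in $\mathbb N^k$, and all entries of each
$x_i$ are at most $\kappa^i$, then the sequence has length at most
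$F_\omega(g(k+\kappa))$.
\end{proposition}

\subsection{Finite-State Realizations}\label{sec:finite}

The \emph{shape} of a cell $x$ is the triple
$(R_x,B_x,\mathrm{dom}\,\sigma_x)$. There are finitely many shapes. Write
$x\preceq y$ if $x$ and $y$ have the same shape and $\sigma_x\leq\sigma_y$
pointwise. For layers, write $L\sqsubseteq L'$ if there is a \emph{surjection}
$f:L'\to L$ with $f(y)\preceq y$ for all $y\in L'$.

The map $f$ will be used to redirect transitions from $L'$ to $L$. It has to
be total, so that every history has somewhere to go. It has to be onto, so
that the innocent histories on which later layers rely still occur. It must
not raise signatures, so that eventualities are not postponed forever.

\begin{lemma}\label{lem:redirect}
Let $L_\gamma\sqsubseteq L'_\gamma$ for all $\gamma$. If $(L'_\gamma)$ is
initial, then so is $(L_\gamma)$. If a layer has a link to $(L'_\gamma)$, then
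it has a link to $(L_\gamma)$.
\end{lemma}

\begin{proof}
Let $f$ be the union of the given surjections, and replace $\nu$ by
$f\circ\nu$. The condition $\nm{Succ}$ is preserved because $R_{f(y)}=R_y$.
For $\nm{Pred}$, given a cell $y$ and $u\in R_y$, choose $y'$ with $f(y')=y$
and use the witness for $y'$ and $u$. For $\nm{Prog}$, moves within a cell are
unchanged. A $\to$-move that led to $(y',u,z)$ now leads to $(f(y'),u,z)$. If
the former has a signature, then the latter has one that is no larger, and
\eqref{eq:mono} applies. For $\nm{Init}$, the initial situations sent to $y$
form the union of the sets $R_{y'}$ with $f(y')=y$. There is at least one such
$y'$, and each has the same shape as $y$.\qed
\end{proof}

\begin{lemma}\label{lem:wqo}
There is no infinite bad sequence of layers for $\sqsubseteq$.
\end{lemma}

\begin{proof}
Take an infinite sequence $L_1,L_2,\dots$, and let $W$ be the well-ordered set
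of signatures occurring in it. Fix a shape, and let $k$ be the size of its
third component. The cells of this shape in $L_i$ form a finite multiset $X_i$
of points of the wqo $W^k$. Consider two quasi-orders on indices, defined by
the following conditions on $(i,j)$:
\begin{enumerate}
\item[(a)] there is an injection $g:X_i\to X_j$ with $x\leq g(x)$ for all $x$;
\item[(b)] every element of $X_j$ is above some element of $X_i$.
\end{enumerate}
The first is a wqo by Proposition~\ref{prop:wqo}.

For the second we use a standard decomposition of downward closed sets. Let
$C_i$ be the set of points of $W^k$ that are above no element of $X_i$, so that
(b) says $C_i\subseteq C_j$. For $c\in(W\cup\{\infty\})^k$, the \emph{box}
with corner $c$ is $\{y\in W^k: y_l<c_l\text{ for all }l\}$. Boxes are closed
under finite intersections, and
\[
C_i=\bigcap_{x\in X_i}\ \bigcup_{1\leq l\leq k}\{y\in W^k:y_l<x_l\}.
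\]
So $C_i$ is a finite union of boxes. Fix such a representation for each $i$.
If the multiset of corners for $C_i$ is below that for $C_j$, in the order of
Proposition~\ref{prop:wqo}, then $C_i\subseteq C_j$. Hence (b) is a wqo too.

By intersecting these finitely many wqos, we obtain $i<j$ for which (a) and
(b) hold for every shape. Define $f:L_j\to L_i$ by $f(g(x))=x$ on the images
of the injections, and use (b) to send each remaining cell to a cell below it.
This shows $L_i\sqsubseteq L_j$.\qed
\end{proof}

\begin{theorem}\label{thm:finite}
Every specification that is realizable in an environment is realized there by
a finite automaton. If it is realized by a deterministic automaton, then it is
realized by a finite deterministic one.
\end{theorem}

\begin{proof}
Take the acceptable layer tree obtained from a realization in
Theorem~\ref{thm:char}. Let $N$ be the set of $w\in\Gamma^+$ such that the
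layers at the nonempty prefixes of $w$, in order of length, form a bad
sequence. This set contains $\Gamma$ and is closed under taking nonempty
prefixes. It has no infinite branch, by Lemma~\ref{lem:wqo}, so it is finite
by K\"onig's lemma.

Make $N$ a layer graph, keeping the layers and start nodes of the tree. If
$w\in N$ and $w\gamma\in N$, put $w\cdot\gamma=w\gamma$. If $w\in N$ and
$w\gamma\notin N$, then $L_{w'}\sqsubseteq L_{w\gamma}$ for some nonempty
prefix $w'$ of $w$, and we put $w\cdot\gamma=w'$. The graph is acceptable by
Lemma~\ref{lem:redirect}, so Theorem~\ref{thm:char} gives a finite
realization. The action sets of its cells are among those of the original
realization, and $\alpha(q_0)$ is arbitrary. This proves the second
statement.\qed
\end{proof}

\begin{corollary}\label{cor:re}
Whether a given finite automaton realizes a given specification in a given
environment is decidable in elementary time. The realizability problem is
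recursively enumerable.
\end{corollary}

\begin{proof}
Let $V_w$ be the set of pairs $(q,u)$ such that $(w,q,u)$ is a vertex of
$G_A$. The set $V_{w\gamma}$ can be computed from $V_w$ and $\gamma$.
Replacing $w$ by $V_w$ in each vertex therefore maps $G_A$ onto a finite graph
computable in elementary time, and this map is a bisimulation for all three
relations. It remains to solve a finite parity game. The second statement
follows from Theorem~\ref{thm:finite}, by trying all finite automata.\qed
\end{proof}

\subsection{Safety and Guarantee Specifications}\label{sec:safety}

\begin{theorem}\label{thm:ack}
A safety or guarantee specification $\psi$ that is realizable in $E$ is
realized by an automaton whose number of states is Ackermannian in the size of
$E$ and $\psi$. For both classes, the realizability problem is in ACK.
\end{theorem}

\begin{proof}
It suffices to prove the size bound, since by Corollary~\ref{cor:re} we can
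then test all automata up to that size.

We work with \emph{plain} labels and layers, meaning those obtained by taking
$d=0$ and reading all priorities as $0$. A map $\sigma$ is then just its
domain, and $\nm{Prog}$ says only that some move, or every move, stays within
the domain. The set $\Lambda$ of plain labels has elementary size. For plain
layers, $L\sqsubseteq L'$ holds iff the same labels occur in both, each at
least as often in $L'$ as in $L$. Represent a layer by the vector in
$\mathbb N^{2|\Lambda|}$ that gives, for each label, its multiplicity and a
bit that is $1$ iff the multiplicity is $0$. Then $\sqsubseteq$ is the
componentwise order. Put
\[
\kappa=|\cO|+|\Gamma|\cdot|\Sit|+|\Lambda|.
\]
Proposition~\ref{prop:length} gives an Ackermannian bound $H$ on the length of
bad sequences $L_1,L_2,\dots$ of plain layers with $|L_i|\leq\kappa^i$.

\emph{Safety.} All priorities are $0$, so all layers are plain. By
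\eqref{eq:size}, the words of the set $N$ in the proof of
Theorem~\ref{thm:finite} have length at most $H$. The resulting automaton has
at most $1+\sum_{i=1}^{H}(|\Gamma||\cO|)^i$ states.

\emph{Guarantee.} Here all priorities are $1$, so Eve has to win in finitely
many moves. We argue backwards from the end of the play. Let $\cW_1$ consist
of the plain layers in which every $\sigma_x$ has empty domain. Let
$\cW_{i+1}$ consist of $\cW_i$ and the plain layers that have a link to a
family of layers in $\cW_i$.

Suppose that $A$ realizes $\psi$, and fix winning strategies for Eve from the
finitely many initial positions. The game is finitely branching, so by
K\"onig's lemma only finitely many positions occur in the plays that follow
these strategies. Build a tree of plain layers as in Theorem~\ref{thm:char},
using this set of positions as the domain of $\sigma$. It satisfies all four
conditions, and from some depth on all its layers lie in $\cW_1$. So, for some
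$i$, there is an initial family of layers in $\cW_i$.

Conversely, such a family unfolds into a finite tree of linked layers, indexed
by words of length at most $i$, whose leaves lie in $\cW_1$. Define an
automaton as in Theorem~\ref{thm:char}, sending the cells of the leaves to one
additional absorbing state. The description of the vertices of $G_A$ given in
that proof holds for every $w$ in the finite tree. By $\nm{Init}$ and
$\nm{Prog}$, Eve can keep the play in the domain of $\sigma$, and is never
stuck there. Such a play never reaches a leaf, so it has fewer than $i$ moves
along $\to$. By Lemma~\ref{lem:checker} it is finite, and Eve wins. Thus $\psi$
is realized with at most $2+\sum_{j=1}^{i}(|\Gamma||\cO|)^j$ states.

It remains to show that $\bigcup_i\cW_i=\cW_H$. We use two properties.

First, each $\cW_i$ is upward closed. This is clear for $\cW_1$. If
$f:L'\to L$ witnesses $L\sqsubseteq L'$ and $\nu$ is a link from $L$, then
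$(y,o)\mapsto\nu(f(y),o)$ is a link from $L'$ to the same family, because $f$
is onto and preserves plain labels.

Second, below each $L\in\cW_i$ there is a layer in $\cW_i$ with at most
$\kappa^i$ cells. For $i=1$, keep one cell for each label that occurs. Now let
$L\in\cW_{i+1}\setminus\cW_i$. By induction and Lemma~\ref{lem:redirect}, $L$
has a link to a family of layers in $\cW_i$ with at most $\kappa^i$ cells
each. Keep one cell of $L$ for each label that occurs, and one witness for
each instance of $\nm{Pred}$. This leaves at most
$|\Lambda|+|\Gamma|\kappa^i|\Sit|\leq\kappa^{i+1}$ cells. They form a layer
below $L$, and the restriction of the link to them is still a link.

Suppose that $\cW_1\subsetneq\dots\subsetneq\cW_j$, and put
$\cW_0=\emptyset$. By the two properties, we can choose
$L_i\in\cW_i\setminus\cW_{i-1}$ with $|L_i|\leq\kappa^i$ for $i=1,\dots,j$.
Upward closure makes this sequence bad, so $j\leq H$. The chain is constant as
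soon as two consecutive terms agree, and the result follows.\qed
\end{proof}

\section{Lower Bounds}\label{sec:lower}

In Example~\ref{ex:alarm}, the memory states holding spare histories act as a
counter, which each alarm decrements. We now add increments and zero tests.
The agent can always waste its stock, so the counters are lossy.

\subsection{Lossy Counter Machines}

A \emph{counter machine} has finitely many locations, among them an initial
location $l_0$, finitely many counters, and finitely many instructions
$t=(l,\mathit{op},l')$. The operation $\mathit{op}$ increments a counter,
decrements a counter, or tests a counter for zero. A decrement is enabled only
if the counter is positive, and a test only if it is zero. A (lossy)
\emph{computation} is a finite or infinite sequence
$(l_0,v_0),t_0,(l_1,v_1),t_1,\dots$, where the $v_m$ assign natural numbers to
the counters and $v_0=0$. Each $t_m$ must lead from $l_m$ to $l_{m+1}$ and be
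enabled at $v_m$, and $v_{m+1}$ must be componentwise \emph{at most} the
result of applying it to $v_m$. Some authors also allow losses just before an
instruction. Such a loss can be moved to the preceding step, so this makes no
difference below.

\begin{proposition}\label{prop:lcm}
Consider the problems of deciding whether a given machine has
\begin{enumerate}
\item[(1)] an infinite computation;
\item[(2)] a computation that reaches a given location;
\item[(3)] an infinite computation that does not stay at $l_0$ forever.
\end{enumerate}
The first two are ACK-hard, and the third is $\Sigma^0_1$-hard.
\end{proposition}

\begin{proof}
The first two are the non-termination and reachability problems of
\cite{Schn10}; see also \cite{Schm16}. The third is a variant of a result of
Mayr \cite{Mayr03}, and we recall his budget argument.

Take a deterministic reliable machine $M_0$ with counters $c_1,c_2$, and add
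counters $f$ and $e$. To \emph{move} a unit means to decrement one counter and
then increment another. At $l_0$ the new machine increments $f$ any number of
times. It then leaves $l_0$ for good and proceeds in rounds. A round simulates
$M_0$ from its initial location. Each simulated step first moves a unit from
$f$ to $e$. An increment of $c_i$ is simulated by a move from $f$ to $c_i$,
and a decrement by a move from $c_i$ to $f$. When $M_0$ halts, the machine
moves the contents of $c_1$, $c_2$ and $e$ to $f$, confirms by tests that they
are zero, and starts the next round.

If $M_0$ halts from zero counters, a large enough value of $f$ gives an
infinite computation without losses. Conversely, consider an infinite
computation that leaves $l_0$. From then on the sum of the counters, including
any unit being moved, is preserved by instructions and lowered by losses. So
there are finitely many losses. After the last of them every round terminates,
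since each simulated step raises $e$, which is bounded, and each move at the
end of a round lowers $c_1+c_2+e$. A round that starts after the last loss is
a faithful halting computation of $M_0$.\qed
\end{proof}

\subsection{The Reduction}

Let $M$ be a counter machine, possibly with a \emph{final} location $l_f$ that
no instruction leaves. Call a computation \emph{complete} if it is infinite or
ends at $l_f$. We define an environment $E_M$ with complete information, in
the clock case. Its states are $\nm{end}$, $\nm{err}$ and the following, where
$c$ ranges over counters and $t$ over instructions:
\begin{itemize}
\item the \emph{open} states, namely the locations, $\nm{unit}_c$ and
$\nm{hub}$;
\item the \emph{hidden} states, namely $\nm{bill}_c$, $\nm{claim}_t$ and
$\nm{check}_c$.
\end{itemize}
The only initial state is $l_0$. The table gives the actions \emph{permitted}
in each state, and their possible results. All other actions, including every
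action at $\nm{err}$, lead to $\nm{err}$.

\begin{center}
\begin{tabular}{l@{\quad}l@{\quad}l}
\hline
state & permitted action & successors\\
\hline
location $l$ & an instruction $t=(l,\mathit{op},l')$
  & $l'$, $\nm{hub}$, $\nm{claim}_t$, and also\\
 & & \quad $\nm{unit}_c$ if $t$ increments $c$,\\
 & & \quad $\nm{bill}_c$ if $t$ decrements $c$\\
$\nm{unit}_c$ & $\nm{keep}_c$ & $\nm{unit}_c$, $\nm{check}_c$\\
$\nm{unit}_c$, $\nm{bill}_c$ & $\nm{pay}_c$ & $\nm{end}$\\
$\nm{hub}$ & $\nm{say}_t$, for any $t$ & $\nm{end}$\\
$\nm{claim}_t$ & $\nm{say}_t$ & $\nm{end}$\\
$\nm{check}_c$ & $\nm{say}_t$, if $t$ does not test $c$ & $\nm{end}$\\
$l_f$, $\nm{end}$ & $\nm{idle}$ & $\nm{end}$\\
\hline
\end{tabular}
\end{center}

Intuitively, a bill can be hidden only behind a unit, which is used up in the
process. Claims and checks can be hidden only behind the hub. The claim forces
the hub to announce the instruction just executed, and a surviving unit
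objects, through its check, if that instruction tested its counter.

Say that a memory state $q$ \emph{holds} $s$ at time $m$ if some run has
$r(m)=s$ and $\mem(r,m)=q$. An automaton is \emph{sound} if at all times:
\begin{description}
\item[(S1)] if $q$ holds an open or hidden state $s$, then every action in
$\alpha(q)$ is permitted at $s$;
\item[(S2)] if $q$ holds a hidden state, then it also holds an open state.
\end{description}
The \emph{width} of an automaton in an environment is the supremum, over $m$,
of the number of memory states that occur at time $m$.

\begin{lemma}\label{lem:extract}
A sound automaton for $E_M$ yields a complete computation of $M$. The
locations of this computation form a run or a prefix of a run, and its counter
values are at most the width of the automaton.
\end{lemma}

\begin{proof}
We maintain that at time $m$ there is exactly one pair $(p_m,l_m)$ such that
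the memory state $p_m$ holds the location $l_m$. This is true for $m=0$. If
$l_m=l_f$ we stop. Otherwise, by (S1), $\alpha(p_m)$ is a nonempty set of
instructions leaving $l_m$.

At time $m+1$, the only memory state holding $\nm{hub}$ is
$q=\mu(p_m,\nm{hub})$. Let $t\in\alpha(p_m)$. Some memory state holds
$\nm{claim}_t$ at time $m+1$, and by (S1) its action set is $\{\nm{say}_t\}$.
By (S2) it holds an open state, which by (S1) must be $\nm{hub}$. So
$\alpha(q)=\{\nm{say}_t\}$. It follows that $\alpha(p_m)$ contains just one
instruction $t_m$, and that the pair $(p_{m+1},l_{m+1})$ is unique.

Let $v_m(c)$ be the number of memory states that hold $\nm{unit}_c$ at time
$m$ and have $\nm{keep}_c$ among their actions. Then $v_0=0$. A memory state
holding $\nm{unit}_c$ at time $m+1$ has the form $\mu(p,\nm{unit}_c)$, where
either $p$ is counted by $v_m(c)$, or $p=p_m$ and $t_m$ increments $c$. So
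there are at most $v_m(c)+1$ such states if $t_m$ increments $c$, and at most
$v_m(c)$ otherwise.

If $t_m$ decrements $c$, some memory state holds $\nm{bill}_c$ at time $m+1$.
Its action set is $\{\nm{pay}_c\}$, so the open state it holds is
$\nm{unit}_c$, and it is not counted by $v_{m+1}(c)$. Hence
$v_{m+1}(c)+1\leq v_m(c)$.

If $v_m(c)>0$, some memory state holds $\nm{check}_c$ at time $m+1$. As for
claims, it must hold $\nm{hub}$, so it is $q$. Hence $\nm{say}_{t_m}$ is
permitted at $\nm{check}_c$, which means that $t_m$ does not test $c$.

Thus $(l_m,v_m),t_m,(l_{m+1},v_{m+1})$ is a step of a computation.\qed
\end{proof}

\begin{lemma}\label{lem:build}
For every complete computation of $M$ there is a sound deterministic automaton
for $E_M$ with the following properties. No run visits $\nm{err}$. The only
location that can occur at time $m$ is the location $l_m$ of the computation.
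If the computation is finite, every run reaches $\nm{end}$.
\end{lemma}

\begin{proof}
If the computation is finite, we may assume that its last valuation is $0$.
Put $n_0(c)=0$. Put $n_{m+1}(c)=v_m(c)+1$ if $t_m$ increments $c$, and
$n_{m+1}(c)=v_m(c)$ otherwise. Then $v_m\leq n_m$. Besides $q_0$, the
automaton has these states, for the times $m$ of the computation:
\begin{itemize}
\item $q^{\rm loc}_m$, with action $t_m$, or $\nm{idle}$ if $l_m=l_f$;
\item $q^{\rm hub}_m$ for $m\geq1$, with action $\nm{say}_{t_{m-1}}$;
\item $q^{c,k}_m$ for $1\leq k\leq n_m(c)$, with action $\nm{keep}_c$ if
$k\leq v_m(c)$ and $\nm{pay}_c$ otherwise;
\item $q^{\rm end}$, with action $\nm{idle}$.
\end{itemize}
The first observation leads to $q^{\rm loc}_0$. From $q^{\rm loc}_m$, a
location leads to $q^{\rm loc}_{m+1}$, the hub and the claim lead to
$q^{\rm hub}_{m+1}$, and the state $\nm{unit}_c$ or $\nm{bill}_c$ produced by
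$t_m$, if any, leads to $q^{c,k}_{m+1}$ with $k=n_{m+1}(c)$. From $q^{c,k}_m$
with $k\leq v_m(c)$, the observation $\nm{unit}_c$ leads to $q^{c,k}_{m+1}$,
and $\nm{check}_c$ leads to $q^{\rm hub}_{m+1}$. All other transitions lead to
$q^{\rm end}$.

By induction on $m$, the states $q^{\rm loc}_m$, $q^{\rm hub}_m$ and
$q^{c,k}_m$ hold at time $m$ the open states $l_m$, $\nm{hub}$ and
$\nm{unit}_c$ respectively, together with the hidden states sent to them
above, and $q^{\rm end}$ holds at most $\nm{end}$. For the induction to
continue, all prescribed actions must be permitted. This needs checking in two
cases. If $t_m$ decrements $c$, the bill goes to the state with
$k=v_m(c)>v_{m+1}(c)$, which pays. If $\nm{check}_c$ occurs at time $m+1$,
then $v_m(c)>0$, so $t_m$ does not test $c$ and $\nm{say}_{t_m}$ is permitted.
This gives soundness and the first two properties. At the last time of a
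finite computation no unit is kept, so every run then moves to
$\nm{end}$.\qed
\end{proof}

Let $\chi$ be $\nm{ok}\wedge\neg\Km\nm{secret}$, and put
\[
\psi_1=\Box\chi,\qquad \psi_2=\chi\until\nm{done},\qquad
\psi_3=\Box\chi\wedge\Diamond\nm{done}.
\]
Then $\psi_1$ is a safety specification and $\psi_2$ is a guarantee
specification.

\begin{theorem}\label{thm:lower}
With the environment as input, realizability of $\psi_1$ and realizability of
$\psi_2$ are ACK-complete, and realizability of $\psi_3$ is
$\Sigma^0_1$-complete. Hardness holds in the clock case with complete
information, whether or not automata are required to be deterministic.
\end{theorem}

\begin{proof}
The upper bounds are Theorem~\ref{thm:ack} and Corollary~\ref{cor:re}. We
reduce problem $(i)$ of Proposition~\ref{prop:lcm} to realizability of
$\psi_i$ in $E_M$. In each case $\nm{ok}$ fails only at $\nm{err}$.

For $\psi_1$ there is no final location, and $\nm{secret}$ holds exactly at
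the hidden states. A realization never visits $\nm{err}$, so it takes only
permitted actions, and (S1) holds. A memory state that holds a hidden state
must also hold a state that is not secret. This cannot be $\nm{end}$, since no
hidden state permits $\nm{idle}$. So (S2) holds, and Lemma~\ref{lem:extract}
gives an infinite computation. Conversely, the automaton of
Lemma~\ref{lem:build} satisfies $\chi$ everywhere. At hidden states this
follows from (S2), and elsewhere the current point itself refutes
$\Km\nm{secret}$.

For $\psi_3$ we use the same interpretation, and let $\nm{done}$ hold
everywhere except at $l_0$. In Lemma~\ref{lem:extract} the locations form a
run, so $\Diamond\nm{done}$ forces the computation to leave $l_0$. In
Lemma~\ref{lem:build}, if $l_m\neq l_0$ then every run satisfies $\nm{done}$
at time $m$.

For $\psi_2$, make the given location final by deleting the instructions that
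leave it. Let $\nm{done}$ hold only at $\nm{end}$, and let $\nm{secret}$ hold
at all states that are not open. Consider a realization. A point at an open or
hidden state precedes every visit of its run to $\nm{end}$, so it satisfies
$\chi$. This gives (S2). A forbidden action at such a point would produce a
run that never visits $\nm{end}$, so (S1) holds. The computation of
Lemma~\ref{lem:extract} is finite, since otherwise its locations would form a
run avoiding $\nm{end}$. So it reaches $l_f$. Conversely, given a computation
reaching $l_f$, every run of the automaton of Lemma~\ref{lem:build} reaches
$\nm{end}$. Until then it visits only open and hidden states, where $\chi$
holds by soundness.\qed
\end{proof}

The next statement bounds width, and hence also the number of states. It shows
that the memory is not needed merely to keep track of time.

\begin{corollary}\label{cor:width}
Consider the clock-case environments with complete information in which
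$\psi_i$ is realizable. For $i=1,2$, no primitive recursive function of the
size of the environment bounds the least width of a realization. For $i=3$, no
computable function does.
\end{corollary}

\begin{proof}
Suppose that $f$ is such a bound. By Lemma~\ref{lem:extract} and the preceding
proof, a positive instance $M$ of problem $(i)$ has a witnessing computation
whose counters never exceed $f(|E_M|)$. The problem can then be solved by
searching the finite graph of configurations within this bound. The search is
primitive recursive if $f$ is, and effective if $f$ is computable. This
contradicts Proposition~\ref{prop:lcm}.\qed
\end{proof}

\section{Discussion}\label{sec:disc}

We consider which features of the model are responsible for the results, and
then apply them to knowledge-based programs.

\subsection{Ignorance and the Clock}

The increase in complexity over \cite{MV} is due entirely to requirements of
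ignorance. Suppose that the negation normal form of $\psi$ contains no $\hKm$,
and let $\psi'$ result from replacing $\Km$ by $K$ in it. Since $\Km\varphi$
implies $K\varphi$, a realization of $\psi$ realizes $\psi'$. Conversely, a
protocol that realizes $\psi'$ can be run by the automaton that stores all its
observations, and for that automaton the two operators agree. So $\psi$ is
realizable iff $\psi'$ is, and this is decidable in 2EXPTIME by \cite{MV}.

Theorem~\ref{thm:finite} depends on the intruder knowing the time, which is
what makes layers finite. For the operator $K^A$ of \cite{MV}, which ranges
over all points with the current memory state at whatever time, it fails even
for safety specifications.

\begin{example}
Let $S=\{a,b\}\times\{0,1\}$ and $I=\{(b,0)\}$. The agent observes the first
component. Its actions are $0$ and $1$, with $\Post(s,i)=\{(a,i),(b,i)\}$. Let
$p_i$ hold only at $(a,i)$, and let $\nm{one}$ hold when the second component
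is $1$. Consider
\[
\Box\bigl((\forall{\nxt}\nm{one}\vee\forall{\nxt}\neg\nm{one})
\wedge\neg K^A\neg p_0\wedge\neg K^A\neg p_1\bigr).
\]
Let $Q'$ be the set of memory states that occur at points of a realization.
The first conjunct gives each of them a single action. The other two say that
each $q\in Q'$ equals $\mu(q',a)$ for some $q'\in Q'$ with action $0$, and for
another with action $1$. So every element of $Q'$ has at least two preimages
in $Q'$ under $\mu(\cdot,a)$, and $Q'$ is infinite. An infinite realization
exists: take $Q=\{-1,0,1,\dots\}$, $q_0=-1$, $\mu(n,b)=n+1$,
$\mu(n,a)=\lfloor n/2\rfloor$ and $\alpha(n)=\{n\bmod2\}$.\qed
\end{example}

\subsection{Knowledge-Based Programs that Keep Secrets}

Consider a single-agent knowledge-based program \cite{FHMV95} with a test
$\varphi_a$ for each action $a$, in an environment where a proposition
$\nm{did}_a$ records that the last action was $a$. As shown in
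\cite[Section~5.2]{MV}, its implementations are the realizations of
$\Box\bigwedge_a(\varphi_a\leftrightarrow\exists{\nxt}\nm{did}_a)$.

Conjoining $\Box\neg\Km\nm{secret}$ asks for an implementation that acts as if
it had perfect recall, but whose memory never gives the secret away. By
Theorem~\ref{thm:finite}, if such an implementation exists then a finite one
does. If the tests use no temporal operator other than $\nxt$, the conjunction
is a safety specification, and by Theorem~\ref{thm:ack} the existence of such
an implementation is decidable.

\section{Conclusion}\label{sec:concl}

For one agent and a synchronous intruder who reads its memory once,
requirements to forget preserve the existence of finite-state solutions.
Safety and guarantee specifications each remain decidable, at Ackermannian
cost, while conjunctions of the two are undecidable.

Several questions remain. An intruder might read the memory at two different
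times. What is then revealed depends on which cells of one layer lead to which
cells of another, and our ordering does not preserve this relation. We do not
know whether finite memory suffices in that setting, or whether safety remains
decidable. Our lower bounds also depend on the agent being free to choose
which innocent histories to give up, so they do not determine the complexity
of the problem in which the behavior is prescribed and only the memory is to
be designed. Finally, it would be useful to find natural classes of
environments in which an elementary width is always enough.

\begin{thebibliography}{99}

\bibitem{ACJT00} P.~A. Abdulla, K.~\v{C}er\={a}ns, B.~Jonsson, and Y.-K. Tsay.
Algorithmic analysis of programs with well quasi-ordered domains.
\emph{Information and Computation} 160, 2000.

\bibitem{BDF14} R.~Bozianu, C.~Dima, and E.~Filiot. Safraless synthesis for
epistemic temporal specifications. In \emph{CAV}, 2014.

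\bibitem{BL69} J.~R. B\"uchi and L.~H. Landweber. Solving sequential
conditions by finite-state strategies. \emph{Trans. AMS} 138, 1969.

\bibitem{CM05} S.~Chong and A.~C. Myers. Language-based information erasure.
In \emph{CSFW}, 2005.

\bibitem{DDM10} J.~Dubreil, P.~Darondeau, and H.~Marchand. Supervisory control
for opacity. \emph{IEEE Trans. Automatic Control} 55, 2010.

\bibitem{DNPRY10} C.~Dwork, M.~Naor, T.~Pitassi, G.~N. Rothblum, and
S.~Yekhanin. Pan-private streaming algorithms. In \emph{ICS}, 2010.

\bibitem{EJ91} E.~A. Emerson and C.~S. Jutla. Tree automata, mu-calculus and
determinacy. In \emph{FOCS}, 1991.

\bibitem{FHMV95} R.~Fagin, J.~Y. Halpern, Y.~Moses, and M.~Y. Vardi.
\emph{Reasoning About Knowledge}. MIT Press, 1995.

\bibitem{FFSS11} D.~Figueira, S.~Figueira, S.~Schmitz, and Ph.~Schnoebelen.
Ackermannian and primitive-recursive bounds with Dickson's Lemma. In
\emph{LICS}, 2011.

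\bibitem{FS01} A.~Finkel and Ph.~Schnoebelen. Well-structured transition
systems everywhere! \emph{Theoretical Computer Science} 256, 2001.

\bibitem{Hig52} G.~Higman. Ordering by divisibility in abstract algebras.
\emph{Proc. London Math. Soc.} (3) 2, 1952.

\bibitem{HM13} X.~Huang and R.~van der Meyden. Symbolic synthesis of
knowledge-based program implementations with synchronous semantics. In
\emph{TARK}, 2013.

\bibitem{HM14} X.~Huang and R.~van der Meyden. Symbolic synthesis for
epistemic specifications with observational semantics. In \emph{TACAS}, 2014.

\bibitem{KLS24} O.~Kupferman, O.~Leshkowitz, and N.~Shamash Halevy. Synthesis
with privacy against an observer. arXiv:2411.08635, 2024.

\bibitem{KV01} O.~Kupferman and M.~Y. Vardi. Model checking of safety
properties. \emph{Formal Methods in System Design} 19, 2001.

\bibitem{KVW00} O.~Kupferman, M.~Y. Vardi, and P.~Wolper. An
automata-theoretic approach to branching-time model checking. \emph{J. ACM}
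47, 2000.

\bibitem{MM18} B.~Maubert and A.~Murano. Reasoning about knowledge and
strategies under hierarchical information. In \emph{KR}, 2018.

\bibitem{Mayr03} R.~Mayr. Undecidable problems in unreliable computations.
\emph{Theoretical Computer Science} 297, 2003.

\bibitem{MV} R.~van der Meyden and M.~Y. Vardi. Synthesis from knowledge-based
specifications. arXiv:1307.6333, 2013. Extended abstract in \emph{CONCUR},
1998.

\bibitem{MW05} R.~van der Meyden and T.~Wilke. Synthesis of distributed
systems from knowledge-based specifications. In \emph{CONCUR}, 2005.

\bibitem{NT01} M.~Naor and V.~Teague. Anti-persistence: history independent
data structures. In \emph{STOC}, 2001.

\bibitem{Pit07} N.~Piterman. From nondeterministic B\"uchi and Streett
automata to deterministic parity automata. \emph{Logical Methods in Computer
Science} 3(3), 2007.

\bibitem{PR89} A.~Pnueli and R.~Rosner. On the synthesis of a reactive module.
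In \emph{POPL}, 1989.

\bibitem{Schm16} S.~Schmitz. Complexity hierarchies beyond Elementary.
\emph{ACM Trans. Computation Theory} 8(1), 2016.

\bibitem{Schn10} Ph.~Schnoebelen. Revisiting Ackermann-hardness for lossy
counter machines and reset Petri nets. In \emph{MFCS}, 2010.

\bibitem{VW94} M.~Y. Vardi and P.~Wolper. Reasoning about infinite
computations. \emph{Information and Computation} 115, 1994.

\bibitem{Wal02} I.~Walukiewicz. Monadic second-order logic on tree-like
structures. \emph{Theoretical Computer Science} 275, 2002.

\end{thebibliography}

\end{document}
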